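# Lower Bounds for Gradient Ascent with Arbitrary Step Sizes in Network Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-player zero-sum games, step sizes that vary over time, differ between players and are sometimes negative make plain Gradient Ascent as fast as any first-order method. We show that this fails in network zero-sum games. In linear games with $n$ players and condition number $\kappa$, every step-size schedule needs $\Omega(n\kappa\log(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$. This bound is optimal in each of $n$ and $\kappa$ when the other is fixed. With smooth and strongly concave payoffs and $n\ge\kappa^2$, every schedule needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations, so a constant step size is optimal up to a constant factor. Both bounds allow random and arbitrarily large steps. They hold on every network, with $n$ replaced by the vector chromatic number.

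**Keywords:** Network zero-sum games · Last iterate convergence · Step-size schedules · Lower bounds

## 1 Introduction

Adversarial training has made the convergence of gradient dynamics in games a central question in machine learning. When more than two agents compete, a natural model is the *network zero-sum game* (NZSG) [2]. Players sit on the vertices of a graph, and each uses one strategy against all her neighbors.

Kadan and Fu [1] carried several two-player results over to NZSGs. With linear payoffs, Gradient Ascent (GA) diverges, while Optimistic Gradient Ascent (OGA) converges exponentially. With smooth and strongly concave payoffs both converge, but the bound for GA is quadratic in the condition number and the bound for OGA is linear. In their experiments GA slows down as players are added, while OGA levels off.

These results use one fixed step size. Shugart and Altschuler [3] later showed that, for two players, the weakness of GA comes entirely from this choice. Their schedules, which contain negative steps, give GA the optimal $O(\kappa\log(1/\varepsilon))$ complexity in both settings. One may therefore hope to improve the results of [1] on GA in the same way.

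Our main result is that the network limits any such improvement. The table lists iterations per factor of $\log(1/\varepsilon)$.

| | Linear | Smooth and strongly concave |
|---|---|---|
| Methods with memory, any network [4,5,6] | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| GA, best schedule, two players [3] | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| GA, best schedule, $n$ players (this paper) | $\Omega(n\kappa)$, $O(n\kappa^2)$ | $\Theta(\kappa^2)$ if $n\ge\kappa^2$ |

Two ideas drive the proofs. The first is that a convergent schedule must shrink volume, and volume can be tracked one step at a time. To second order, a step changes log-volume along an edge in proportion to the product of the two step sizes. Progress thus needs opposite signs, which a densely connected network cannot supply on most of its edges. The second idea handles large steps, for which this expansion is useless. We compute the volume change exactly in a high-dimensional random game, and show that the computation obeys a version of Hoffman's bound on independent sets.

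### 1.1 Related Work

The closest work is [3]. It shows that GA cannot converge in bilinear games if the steps are nonnegative, equal across players, or constant. It also points out that its schedules need the two-block structure of a min-max problem. It does not rule out other schedules for more players.

The $\Omega(\kappa)$ bounds for first-order methods in [4,5,6] do not grow with the number of players. Lee et al. [7] prove an $\Omega(\kappa^2)$ bound for simultaneous GA with constant steps. Wu et al. [8] prove a lower bound for extragradient with varying positive steps, using scalar games. Xue and Bailey [9] show that scalar games determine the rate in linear NZSGs when all players use the same rule, and leave asymmetric rules open. Theorem 1 shows that rates do not transfer in this way for asymmetric GA. We know of no earlier lower bound for unrestricted schedules that exceeds the bound for all first-order methods.

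Volume arguments for learning in games appear in [10] and [3]. Averaging over an arcsine law is the classical method behind Chebyshev lower bounds. The Dyson equation in Lemma 5 is standard [11], and related variational formulas for determinants appear in [12,13]. We prove the version we need.

### 1.2 Notations and Mathematical Conventions

We write $C$ for positive absolute constants that may change between occurrences, and $\mathrm i$ for the imaginary unit. Let $\phi(y)=y-1-\log y$. For $y>0$ we have $\phi(y)\ge(\sqrt y-1)^2$ and $y\le2+2\phi(y)$.

On a finite set with positive weights $\pi$, we use the inner product $\langle f,g\rangle=\sum_a\pi_a\operatorname{Re}(\bar f_ag_a)$. Norms and the order $\preceq$ on such a set refer to this product. A vector used as a matrix means the corresponding diagonal matrix.

**Definition 1.** The *vector chromatic number* of a graph $G$ is
$$\chi_v=\max_M\Big(1+\frac{\lambda_{\max}(M)}{|\lambda_{\min}(M)|}\Big),$$
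where $M$ ranges over nonzero, nonnegative symmetric matrices supported on the edges.

This is the spectral form [15] of the parameter introduced in [14]. It is at least the clique number. Also $\chi_v\le\bar\vartheta\le\chi$, where $\bar\vartheta$ is the Lovász number of the complement and $\chi$ is the chromatic number. All three equal $2$ on bipartite graphs and $n$ on the complete graph.

## 2 Network Zero-sum Games Basics

Fix a graph $G=(V,E)$ with $n$ vertices, none isolated. Player $i$ chooses $\mathbf x_i\in\mathbb R^{d_i}$ and receives $p_i=\sum_{[i,j]\in E}p_{ij}(\mathbf x_i,\mathbf x_j)$. The game is an NZSG if $\sum_ip_i=0$ identically.

Quadratic games suffice for our lower bounds. Let $B$ be an antisymmetric block matrix supported on $E$, and let $A=\operatorname{diag}(A_i)$ be symmetric positive semidefinite. The payoffs
$$p_{ij}=\mathbf x_i^\top B_{ij}\mathbf x_j-\frac{\mathbf x_i^\top A_i\mathbf x_i}{2\deg i}+\frac{\mathbf x_j^\top A_j\mathbf x_j}{2\deg j}$$
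define a concave NZSG. Its joint gradient is $H\mathbf x$, where $H=B-A$ is the *Hessian*. Its set of Nash equilibria is $X^*=\ker H$.

**Definition 2.** The class $\mathcal L(G,\kappa)$ consists of these games with $A=0$ and all nonzero singular values of $H$ in $[1/\kappa,1]$. The class $\mathcal S(G,\kappa)$ consists of those with $A\succeq I/\kappa$ and $\|H\|\le1$. The dimensions $d_i$ are arbitrary.

In [1], smoothness is measured per edge, so $\|H\|$ can grow with $n$. We fix $\|H\|$, so any remaining dependence on the network is due to the algorithm.

**Definition 3.** A *schedule* is a random sequence $\eta^0,\dots,\eta^{T-1}\in\mathbb R^V$ with finitely many possible values. It may depend on $G$, $\kappa$ and $T$. It generates the iterates
$$\mathbf x_i^{t+1}=\mathbf x_i^t+\eta_i^t\,\nabla_{\mathbf x_i}p_i(\mathbf x^t).\tag{GA}$$
Its *error* on a class is the least number $\mathrm{err}\ge0$ such that $\mathbb E\,d(\mathbf x^T,X^*)^2\le\mathrm{err}^2\,d(\mathbf x^0,X^*)^2$ for all games in the class and all $\mathbf x^0$.

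This covers alternating, round-robin and two-timescale updates, as well as the schedules of [3]. In matrix form, $\mathbf x^{t+1}=(I+D^tH)\mathbf x^t$ with $D^t=\operatorname{diag}(\eta_i^tI_{d_i})$.

As a benchmark, we first record that schedules can remove the divergence found in [1].

**Proposition 1.** *For even $T$, some schedule has error on $\mathcal L(G,\kappa)$ at most*
$$\exp\Big(-\frac{T}{\kappa^2\min\{8\chi,\;12(\bar\vartheta-1)^2\}}\Big).$$

The proof is in Appendix A. One of its two schedules uses very large steps, which a lower bound must therefore take into account.

## 3 Last Iterate Lower Bounds in NZSGs

We make two harmless simplifications. Rescaling payoffs is equivalent to rescaling steps, so we multiply all Hessians in both classes by $8$. The error is continuous in the step sizes, so we assume that no step size is zero.

### 3.1 Linear NZSGs

**Theorem 1.** *There are absolute constants $C$ and $\kappa_0$ such that, for every $G$, every $\kappa\ge\kappa_0$ and every $T$, every schedule has error on $\mathcal L(G,\kappa)$ at least*
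$$\exp\Big(-\frac{CT}{\chi_v\,\kappa}\Big).$$

On bipartite graphs this matches [3]. On the complete graph with $\kappa$ fixed, it matches Proposition 1, and the optimal complexity is $\Theta(n\log(1/\varepsilon))$. The complexity of OGA on the same class does not depend on $n$ [1,9]. Moreover, $\chi_v$ cannot be replaced by $\chi$: the Kneser graphs $K(3k,k)$ have $\bar\vartheta\le3$ and $\chi=k+2$, and Proposition 1 applies to them.

We now describe the hard games and derive the theorem from three lemmas, which are proved in the appendices.

**Random games.** A *profile* consists of a finite set of types $a$, each owned by a player, weights $\pi_a>0$, and a nonnegative matrix $W$ with $\pi_aW_{ac}=\pi_cW_{ca}$. We require $W_{ac}=0$ unless the owners of $a$ and $c$ are adjacent. Our profiles have total weight at most $10$.

Type $a$ receives $\lceil\pi_aN\rceil$ coordinates. Let $Y$ be antisymmetric with independent centered Gaussian entries above the diagonal, of variance $W_{ac}/(\pi_cN)$ between types $a$ and $c$.

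Let $s$ be a random variable with density $6(s-1)(2-s)$ on $[1,2]$, so that $\mathbb Es=3/2$. Let $\Sigma$ be the diagonal matrix that lists equally spaced quantiles of $s$ within each type. For $\alpha\ge0$, the random game has Hessian
$$H=\Sigma^{1/2}(Y-\alpha I)\Sigma^{1/2}.$$
A player who owns no type gets one decoupled coordinate that starts at equilibrium, and we ignore it.

For a step $\eta$, write $I+DH=D\Sigma^{1/2}F\Sigma^{1/2}$ with $F=(D\Sigma)^{-1}-\alpha I+Y$. For $0<\delta\le1$, define
$$\Lambda(\eta,W)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\big[\det(D\Sigma)^2\det(F^\top F+\delta^2I)\big].\tag{1}$$
This is a regularized form of $N^{-1}\log\det(I+DH)^2$. The limit exists by Lemma 5.

**Lemma 1.** *Suppose that, with probability tending to one, the random game lies in a given class and has rank $(m+o(1))N$. Then a schedule with error $\mathrm{err}$ on that class satisfies*
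$$\sum_{t<T}\mathbb E\,\Lambda(\eta^t,W)\le2m\log(\mathrm{err}+C'\delta)+C'\delta,$$
*where $C'$ depends only on the schedule.*

**Two profiles.** Take an optimal $M$ in Definition 1. Restrict it to an irreducible component $V'$ that carries its largest eigenvalue, and scale that eigenvalue to $1$. Write the unit Perron vector as $\sqrt\pi$, and put $K_{ij}=M_{ij}\sqrt{\pi_j/\pi_i}$. Then $K$ is stochastic, and it is a profile with one type for each player of $V'$. With $\lambda=1/(\chi_v-1)$,
$$K_+:=K+\lambda I\succeq0.$$

The games of $K$ can have singular values near zero. To avoid this, we give each $i\in V'$ a *core* type of weight $\pi_i$ and an *auxiliary* type of weight $9\pi_i$. We set
$$W^*=\begin{pmatrix}K&9\theta K\\ \theta K&0\end{pmatrix},$$
where $\theta\le1/25$ is an absolute constant fixed in Lemma 3.

**Lemma 2.** *The following hold with probability tending to one. For the profile $K$, we have $\|Y\|\le3$. For the profile $W^*$ with $\alpha=0$, the matrix $H$ has rank $(2+o(1))N$ and its nonzero singular values lie in $[\theta/7,8]$.*

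The main estimate compares one step at different payoff scales. A step that shrinks volume quickly in the weakly coupled games $\sigma H$ must expand it in $H$.

**Lemma 3.** *Let $\alpha=0$. There are absolute constants $\theta\in(0,1/25]$, $\sigma_0\in(0,1]$ and $c_1,c_2>0$ with the following property. For each $0<\sigma_1\le\sigma_0/2$, there is a probability measure $\nu$ on $[\sigma_1,\sigma_0]$ such that*
$$\int\Lambda(\eta,\sigma^2W^*)\,d\nu(\sigma)\ge-c_1\sigma_1\Big(\Lambda(\eta,W^*)+\frac{c_2}{\chi_v}\Big)$$
*for all $\eta$ and $\delta$ with $\delta^2\max_i\eta_i^2\le1/\chi_v$.*

*Proof of Theorem 1.* Put $\sigma_1=56/(\theta\kappa)$, and choose $\kappa_0$ so that $\sigma_1\le\sigma_0/2$. By Lemma 2, Lemma 1 applies with $m=2$ to $\sigma^2W^*$ for every $\sigma\in[\sigma_1,1]$.

We may assume $\mathrm{err}<1$. For small $\delta$, the case $\sigma=1$ then gives $\sum_t\mathbb E\Lambda(\eta^t,W^*)\le0$. Integrating Lemma 1 against $\nu$ and applying Lemma 3 to each step gives
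$$4\log(\mathrm{err}+C'\delta)+C'\delta\ge-c_1c_2\sigma_1T/\chi_v.$$
Let $\delta\to0$. ∎

### 3.2 Smooth and Strongly Concave Payoffs

**Theorem 2.** *For every $G$, every $\kappa\ge8$ and every $T$, every schedule has error on $\mathcal S(G,\kappa)$ at least*
$$\exp\Big(-\frac{32T}{\kappa^2}-\frac{8T}{\chi_v}\Big).$$

In the normalization of Definition 2, the constant step $1/\kappa$ has error at most $(1-\kappa^{-2})^{T/2}$, as one sees by expanding $\|\mathbf x+H\mathbf x/\kappa\|^2$. So when $\chi_v\ge\kappa^2$, the optimal complexity over all schedules is $\Theta(\kappa^2\log(1/\varepsilon))$. On these networks, no choice of step sizes closes the quadratic gap between GA and OGA.

The proof needs only one payoff scale.

**Lemma 4.** *For all $\eta$, $\alpha$ and $\delta$, we have $\Lambda(\eta,K)\ge-\alpha^2-16/\chi_v$.*

*Proof of Theorem 2.* Use the profile $K$ with $\alpha=8/\kappa\le1$. Then $A=\alpha\Sigma\succeq\alpha I$, and $\|H\|\le2(3+\alpha)\le8$ with probability tending to one. Lemma 1 applies with $m=1$. Combine it with Lemma 4 and let $\delta\to0$. ∎

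## 4 Conclusion

Step sizes can replace memory in two-player zero-sum games, but they cannot do so in networks of large vector chromatic number. In linear games with $n$ players, GA loses a factor of order at least $n$ against methods with memory. In strongly concave games with many players, it cannot be accelerated beyond a constant factor.

We have not determined the joint dependence on $n$ and $\kappa$ in linear games, which lies between $n\kappa$ and $n\kappa^2$. The strongly concave case with $\chi_v\ll\kappa^2$ also remains open. Our hard games are high-dimensional, and our bounds do not cover step sizes computed from observed gradients.

## References

1. A. Kadan, H. Fu. Exponential convergence of gradient methods in concave network zero-sum games. arXiv:2007.05477, 2020.
2. Y. Cai, O. Candogan, C. Daskalakis, C. Papadimitriou. Zero-sum polymatrix games: a generalization of minmax. *Math. Oper. Res.*, 2016.
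3. H. Shugart, J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
4. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
5. A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. ICML, 2020.
6. H. Shugart, J. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
7. J. Lee, H. Cho, C. Yun. Fundamental benefit of alternating updates in minimax optimization. ICML, 2024.
8. Y. Wu, W. Zheng, Y. Cai, H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.
9. G. Xue, J. Bailey. From scalar games to unconstrained network zero-sum games: transfer principles for gradient-based learning. arXiv:2610.42087, 2026.
10. Y. K. Cheung, G. Piliouras. Vortices instead of equilibria in minmax optimization. COLT, 2019.
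11. J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.
12. T. Mai, R. Speicher. Fuglede–Kadison determinants of matrix-valued semicircular elements. Preprint, 2024.
13. V. Kargin. Fuglede–Kadison determinants of shifted matrix semicircles. arXiv:2610.15180, 2026.
14. D. Karger, R. Motwani, M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM*, 1998.
15. A. Galtman. Spectral characterizations of the Lovász number and the Delsarte number of a graph. *J. Algebraic Combin.*, 2000.
16. T. T. Cai, R. Han, A. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. *Electron. J. Probab.*, 2022.
17. T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

## A Proof of Proposition 1

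Here $\|H\|\le1$. Both schedules repeat independent pairs of steps, following the pairing idea of [3]. Every step fixes $\ker H$, so it suffices to analyze one pair from a point $\mathbf x\perp\ker H$. Such a point has $\|H\mathbf x\|\ge\|\mathbf x\|/\kappa$.

*First schedule.* Pick a uniformly random class of an optimal coloring, and let $P$ project onto its coordinates. Then $PHP=0$. Put $\gamma=4\chi\kappa^2$. The chosen class uses the steps $\gamma,-\gamma$, and everyone else uses $0,1/\gamma$. The result is
$$\mathbf x-H^\top PH\mathbf x+\gamma^{-1}(I-P)H\mathbf x.$$
The first two terms form a randomized Kaczmarz step [17]. Their expected squared norm is at most
$$\|\mathbf x\|^2-\mathbb E\|PH\mathbf x\|^2\le(1-4/\gamma)\|\mathbf x\|^2.$$
Hence the pair contracts the root mean square distance by a factor of at most $1-2/\gamma+1/\gamma$.

*Second schedule.* Put $\mu=1/(\bar\vartheta-1)\le1$. By [14], there are unit vectors $v_i$ with $v_i^\top v_j=-\mu$ on every edge. Let $V_k=\operatorname{diag}(v_{ik}I_{d_i})$, so that $\sum_kV_k^2=I$ and $\sum_kV_kHV_k=-\mu H$.

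With independent random signs $\xi_k$, use the steps $D=\sqrt{\mu/3}\sum_k\xi_kV_k$ and $-D$. The result is $\mathbf x-DHDH\mathbf x$, and $\mathbb E[DHD]=-\mu^2H/3$. Writing $u_{kl}=V_kHV_lH\mathbf x$, we have $\sum_{k,l}\|u_{kl}\|^2\le\|H\mathbf x\|^2$, and so
$$\mathbb E\|DHDH\mathbf x\|^2=\frac{\mu^2}9\Big(\Big\|\sum_ku_{kk}\Big\|^2+\sum_{k<l}\|u_{kl}+u_{lk}\|^2\Big)\le\frac{\mu^2}3\|H\mathbf x\|^2.$$
The expected squared norm after the pair is therefore at most $\|\mathbf x\|^2-\mu^2\|H\mathbf x\|^2/3$. ∎

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a game in the class, of rank $m_N$, and an outcome of the schedule. Let $U$ be the product of the $T$ update matrices.

In each factor, replace the polar decomposition $F=O(F^\top F)^{1/2}$ by $O(F^\top F+\delta^2I)^{1/2}$, and call the new product $\tilde U$. Each $F$ moves by at most $\delta$, so $\|\tilde U-U\|\le C'\delta$. Also $\det(\tilde U)^2$ is the product, over the steps, of the bracketed quantity in (1).

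In an orthonormal basis adapted to $(\ker H)^\perp\oplus\ker H$,
$$U=\begin{pmatrix}U_1&0\\U_2&I\end{pmatrix},\qquad U\begin{pmatrix}I&0\\-U_2&I\end{pmatrix}=\begin{pmatrix}U_1&0\\0&I\end{pmatrix}.$$
The multiplier has determinant $1$, and its norm is bounded in terms of the schedule. Multiply $\tilde U$ by it and apply Hadamard's inequality to the columns. After enlarging $C'$,
$$\log|\det\tilde U|\le\sum_{k\le m_N}\log(\|U_1e_k\|+C'\delta)+C'\delta N.$$

Averaging over the schedule gives $\mathbb E\|U_1e_k\|\le\mathrm{err}$. Apply Jensen's inequality, average over the game, and let $N\to\infty$. Games outside the assumed event contribute $o(1)$, because $N^{-1}\log\det(F^\top F+\delta^2I)$ is bounded in $L^2$. ∎

*Proof of Lemma 2.* We use the following consequence of [16, Theorem 2.1]. Let $Z$ have $O(N)$ rows and columns, and independent centered Gaussian entries of variance $O(1/N)$. Suppose the variances sum to $R+o(1)$ in each row and $R'+o(1)$ in each column. Then
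$$\mathbb E\|ZZ^\top-RI\|\le2\sqrt{RR'}+R'+o(1).$$
By Gaussian concentration, the extreme singular values of $Z$ have fluctuations $O(N^{-1/2})$.

For the profile $K$, write $Y=(Z-Z^\top)/\sqrt2$ with $R=R'=1$. This gives $\|Y\|\le2\sqrt2+o(1)$ in probability.

For $W^*$, we have
$$Y=\begin{pmatrix}Y_0&Z\\-Z^\top&0\end{pmatrix},$$
where $Y_0$ has profile $K$, and $Z$ has $R=9\theta$ and $R'=\theta$. With probability tending to one, $\|Y_0\|\le3$ and $\theta I\preceq ZZ^\top\preceq25\theta I$. Then $\|Y\|\le4$, and the rank of $Y$ is twice the number of core coordinates.

An eigenvector with eigenvalue $\mu\ne0$ has a nonzero core part $x$, which satisfies $ZZ^\top x=\mu(Y_0-\mu)x$. Hence $\theta\le7|\mu|$. Passing from $Y$ to $H$ multiplies each singular value by a factor in $[1,2]$. ∎

## C The Volume Change of One Step

Let $\ell(u)=\mathbb E\log|1+su|$. The Dyson equation of the random game is
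$$z_a=\mathbb E\,\frac{s\eta_a}{1+s\eta_a\bar h_a},\qquad h=\mathrm i\delta-\alpha+Wz,\qquad\operatorname{Im}z_a>0,\tag{2}$$
where $\eta_a$ is the step size of the owner of $a$. Given a solution, define
$$w_a(s)=|1+s\eta_ah_a|^{-2},\qquad b_a=\mathbb E[s\eta_aw_a],\qquad r_a=\mathbb E[s^2\eta_a^2w_a].$$
Then $z=b+rh$. By Cauchy–Schwarz, $|z_a|^2\le r_a$ and $b_a^2\le r_a\mathbb Ew_a$.

The positive vector $u=\operatorname{Im}z$ satisfies $u=r(\delta+Wu)>rWu$. So the nonnegative matrix $rW$ has spectral radius below one, which means
$$\|r^{1/2}Wr^{1/2}\|<1.\tag{3}$$

**Lemma 5.** *Equation (2) has a unique solution, and*
$$\Lambda(\eta,W)=2\sum_a\pi_a\ell(\eta_ah_a)-\langle z,Wz\rangle.\tag{4}$$
*If $W'$ is another profile with the same types and weights, and $z^\tau$ solves (2) for $W+\tau W'$, then*
$$\Lambda(\eta,W+W')-\Lambda(\eta,W)=\int_0^1\langle z^\tau,W'z^\tau\rangle\,d\tau.\tag{5}$$

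*Proof.* In this proof $\delta$ may be any positive number.

*Uniqueness.* Two solutions satisfy $|z-\tilde z|\le\sqrt{r\tilde r}\,W|z-\tilde z|$ entrywise. By Cauchy–Schwarz, $\sqrt{r\tilde r}\,W\sqrt{u\tilde u}<\sqrt{u\tilde u}$. So $\sqrt{r\tilde r}\,W$ has spectral radius below one, and $z=\tilde z$.

*Existence.* Let
$$J_\pm=\begin{pmatrix}0&1\\\pm1&0\end{pmatrix},\qquad R=\begin{pmatrix}-\mathrm i\delta I&F\\F^\top&-\mathrm i\delta I\end{pmatrix}^{-1}.$$
Let $R_{kl}$ be the $2\times2$ block of $R$ for coordinates $k,l$, and let $v_{kl}=\operatorname{Var}Y_{kl}=O(1/N)$. Since $F$ and $F^\top$ have the same law,
$$\mathbb ER_{kk}=(\operatorname{Re}\zeta_k)J_++\mathrm i(\operatorname{Im}\zeta_k)I_2$$
for a number $\zeta_k$ with $\operatorname{Im}\zeta_k=\delta\,\mathbb E(F^\top F+\delta^2I)^{-1}_{kk}$.

From $\|R\|\le1/\delta$ we get $\sum_l\|R_{lk}\|^2=O(1)$, and likewise for rows. The Gaussian Poincaré inequality then shows that the entries of $R_{kk}$ have variance $O(1/N)$. Now take expectations in
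$$I_2=(F_{kk}J_+-\mathrm i\delta)R_{kk}+\sum_lY_{kl}J_-R_{lk}.$$
Integrate by parts, using $\partial R_{lk}/\partial Y_{kl}=R_{ll}J_-R_{kk}-R_{lk}J_-R_{lk}$. This gives
$$I_2=\Big(F_{kk}J_+-\mathrm i\delta+\sum_lv_{kl}J_-\,\mathbb ER_{ll}\,J_-\Big)\mathbb ER_{kk}+O(1/N).$$
Since $J_-J_+J_-=J_+$ and $J_-^2=-I_2$, this says
$$\bar\zeta_k=\Big(F_{kk}+\mathrm i\delta+\sum_lv_{kl}\zeta_l\Big)^{-1}+O(1/N).$$
Every limit point of the type averages of $\zeta$ therefore solves (2). By uniqueness, these averages converge to $z$.

*Formula (4).* All $\delta$-derivatives of $R$ are locally bounded, uniformly in $N$, so $z$ is smooth in $\delta$. The $\delta$-derivative of the expression in (1) is $\frac2N\sum_k\operatorname{Im}\zeta_k$, which tends to $2\langle1,u\rangle$.

The right side of (4) has differential $2\langle z,dh\rangle-2\langle z,W\,dz\rangle=2\langle1,u\rangle\,d\delta$. As $\delta\to\infty$, both sides equal $2\sum_a\pi_a\mathbb E\log|s\eta_a\delta|+o(1)$, where for the left side we use $\mathbb E\|F\|_{\mathrm F}^2=O(N)$. This proves that the limit in (1) exists and equals (4).

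*Formula (5).* Note that $\det(F^\top F+\delta^2I)=|\det R|^{-1}$. Let $v'_{kl}$ be the variances for $W'$. By Gaussian interpolation, the $\tau$-derivative of the expression in (1) is
$$\frac1{2N}\sum_{k<l}v'_{kl}\,\mathbb E\operatorname{Re}\operatorname{tr}\big[2R_{kk}J_-R_{ll}J_--(R_{kl}J_-)^2-(R_{lk}J_-)^2\big].$$
By the estimates above, this equals $N^{-1}\sum_{k,l}v'_{kl}\operatorname{Re}(\bar\zeta_k\zeta_l)+O(1/N)$. It converges boundedly to $\langle z^\tau,W'z^\tau\rangle$. ∎

The next lemma turns (4) into a lower bound that accepts any test vector.

**Lemma 6.** *Let $\Psi_a(x)=\mathbb E\phi(w_a)-(x-b_a)^2/r_a$. For every real vector $g$,*
$$\Lambda(\eta,W)\ge\sum_a\pi_a\Psi_a(g_a)+\langle g,Wg\rangle-2\alpha\langle1,g\rangle.$$

*Proof.* Put $g^*=\operatorname{Re}z$ and $\gamma=\operatorname{Re}h=Wg^*-\alpha$, so that $g^*=b+r\gamma$. By (3), the right side is concave in $g$. Its gradient vanishes at $g^*$, so its maximum is
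$$\sum_a\pi_a\mathbb E\phi(w_a)+\langle b,\gamma\rangle-\alpha\langle1,g^*\rangle.\tag{6}$$

Expanding $1=\mathbb E[w_a|1+s\eta_ah_a|^2]$ gives
$$\operatorname{Re}(\bar z_ah_a)=b_a\gamma_a+r_a|h_a|^2=1-\mathbb Ew_a-b_a\gamma_a.$$
We also have $2\ell(\eta_ah_a)=-\mathbb E\log w_a$ and $\langle z,Wz\rangle=\langle z,h\rangle+\alpha\langle1,g^*\rangle-\delta\langle1,u\rangle$. Substituting these into (4) shows that $\Lambda$ equals (6) plus $\delta\langle1,u\rangle$, which is positive. ∎

We also need three scalar facts. They are the reason for including $\Sigma$ in the games.

**Lemma 7.**

*(a) $\ell(u)\ge-7/2$ for all complex $u$.*

*(b) $\ell(u)\ge\frac32yu-\frac1{100}\phi(y)-Cyu^2$ for all real $u$ and all $y>0$.*

*(c) $\big|\mathbb E\frac s{1+su}-\frac32\big|\le C\frac{|u|}{1+|u|}$ for all nonreal $u$.*

*Proof.* (a) If $|u|\le1/4$, then $\ell(u)\ge-\log2$. Otherwise, since $s$ has density at most $3/2$,
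$$\ell(u)=\log|u|+\mathbb E\log|s+1/u|\ge-\log4+\tfrac32\int_{-1/3}^{1/3}\log|x|\,dx=-1-\log12.$$

(b) First, $\ell(u)\ge\frac32u-Cu^2$. This follows from Taylor's theorem for $|u|\le1/4$, and from (a) otherwise.

Fix $y_0<1$ with $\phi(y_0)=500$. For $y\le y_0$ and $C\ge1$, the right side of (b) is below $-4$, so (a) applies. For $y\ge y_0$, we have $u^2\le yu^2/y_0$ and $|y-1|\le2\sqrt{y\phi(y)/y_0}$. Hence $\frac32|y-1||u|\le\frac1{100}\phi(y)+Cyu^2$, which gives the claim.

(c) For $|u|\le1/4$, the difference is $-u\,\mathbb E[s^2/(1+su)]$. For larger $|u|$, the expectation is $1/u$ times the Cauchy transform of $6s(s-1)(2-s)\mathbf 1_{[1,2]}$ at $-1/u$. The Cauchy transform of a compactly supported Lipschitz function is bounded. ∎

## D A Hoffman Bound, and the Proof of Lemma 4

Let $W$ be $K$ or $W^*$. In this section $i\in V'$ denotes a core type, and all types of $K$ count as core. Define
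$$q_i=\frac{\lambda r_i}{1+\lambda r_i},\qquad P=(q/\lambda)^{1/2},\qquad O=\{i:q_i>1/2\}.$$
For $i\notin O$, put
$$y_i=\tfrac23(1-q_i)\mathbb E[sw_i],\qquad g_i=(1-q_i)b_i=\tfrac32\eta_iy_i.$$
Put $g_i=0$ on $O$. Finally, let
$$\Phi=\sum_{i\notin O}\pi_i\phi(y_i),\qquad\Gamma=\langle g,K_+g\rangle.$$

The vector $q$ obeys the same bound as the indicator of an independent set, however large the steps are.

**Lemma 8.** *We have $PK_+P\preceq I$ and $\langle1,q\rangle\le1/\chi_v$, and $\eta_i^2y_i\le P_i^2$ for $i\notin O$. Moreover,*
$$\sum_i\pi_i\Psi_i(g_i)+\langle g,Kg\rangle\ge\tfrac34\Phi+\Gamma-16/\chi_v.\tag{7}$$

*Proof.* Restricting (3) to the core gives $K\preceq r^{-1}$. So $K_+\preceq r^{-1}+\lambda=P^{-2}$. Since $K_+\succeq0$ and $K_+1=(1+\lambda)1$,
$$(1+\lambda)\langle1,q\rangle^2\le\langle q,K_+q\rangle\le\lambda\langle1,q\rangle.$$
Thus $\langle1,q\rangle\le\lambda/(1+\lambda)=1/\chi_v$. Next, $\frac23s\le s^2$ gives $\eta_i^2y_i\le(1-q_i)r_i=P_i^2$.

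For (7), write $\langle g,Kg\rangle=\Gamma-\lambda\|g\|^2$. If $i\notin O$, then
$$\Psi_i(g_i)-\lambda g_i^2=\mathbb E\phi(w_i)-\frac{q_ib_i^2}{r_i}\ge\mathbb E\phi\big((1-q_i)w_i\big)+\log(1-q_i)\ge\tfrac34\phi(y_i)-2q_i.$$
The first inequality uses $b_i^2\le r_i\mathbb Ew_i$. The second is Jensen's inequality for the law of $s$ reweighted by $\frac23s\le\frac43$.

If $i\in O$, Lemma 7(a) gives
$$\Psi_i(0)\ge-1+2\ell(\eta_ih_i)\ge-8\ge-16q_i.$$
Summing with weights $\pi_i$ proves (7). ∎

*Proof of Lemma 4.* Use this $g$ in Lemma 6. By (7) and $\Gamma\ge\langle1,g\rangle^2$,
$$\Lambda(\eta,K)\ge\langle1,g\rangle^2-2\alpha\langle1,g\rangle-16/\chi_v\ge-\alpha^2-16/\chi_v.\qquad∎$$

## E Proof of Lemma 3

Use the notation of Appendix D for $W=W^*$ and $\alpha=0$, and put $Q=\Phi+\Gamma+1/\chi_v$. Lemma 8 and the inequality $y\le2+2\phi(y)$ give
$$\pi(O)\le2/\chi_v,\qquad\lambda\|g\|^2\le\tfrac94\sum_{i\notin O}\pi_iq_iy_i\le CQ.\tag{8}$$

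We first bound $Q$ by the volume change at scale $1$. We then find a set $S$ of players, of weight $O(Q)$, outside which the steps are moderate. Edges that avoid $S$ and edges that touch $S$ are handled separately.

**Step 1: $Q\le2\Lambda(\eta,W^*)+C/\chi_v$.**

Let $v=\theta Kg$. Extend $g$ to the auxiliary type $a$ of player $i$ by $g_a=b_a+r_av_i$. In Lemma 6, this type contributes $9\pi_i$ times
$$\Psi_a(g_a)+2g_av_i=\mathbb E\big[w_a(1+s\eta_iv_i)^2-1-\log w_a\big]\ge2\ell(\eta_iv_i).$$
Together with (7), this gives
$$\Lambda(\eta,W^*)\ge\tfrac34\Phi+\Gamma-16/\chi_v+18\sum_i\pi_i\ell(\eta_iv_i).$$

From here on, $g$ again denotes the core vector. Apply Lemma 7(a) on $O$, and Lemma 7(b) with $y=y_i$ elsewhere:
$$\sum_i\pi_i\ell(\eta_iv_i)\ge\theta\langle g,Kg\rangle-\frac\Phi{100}-C\theta^2\|PKg\|^2-\frac7{\chi_v}.$$
Here $\langle g,Kg\rangle\ge-\lambda\|g\|^2$. Since $PK_+P\preceq I$ and $\lambda P^2\preceq I$, we also have $\|PKg\|^2\le2\Gamma+2\lambda\|g\|^2$. By (8),
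$$\Lambda(\eta,W^*)\ge(0.57-C\theta)(\Phi+\Gamma)-C/\chi_v.$$
Fix $\theta\le1/25$ with $C\theta\le0.07$. This proves the claim.

**Step 2: the exceptional players.**

Let $S=O\cup\{i\notin O:y_i\notin[1/2,2]\}$. Let $\xi$ equal $\eta$ outside $S$ and $0$ on $S$. Put $\hat K=K+2\lambda I$, so that $-\hat K\preceq K\preceq\hat K$ and $P\hat KP\preceq2I$. We claim that
$$\pi(S)\le CQ,\qquad\operatorname{diag}(\xi)\,\hat K\operatorname{diag}(\xi)\preceq4I,\qquad\langle\xi,\hat K\xi\rangle\le CQ.\tag{9}$$

The first bound follows from (8), since $\phi$ is bounded away from zero outside $[1/2,2]$. The second follows from $\xi_i^2\le2P_i^2$.

For the third, write $\frac32\xi-g=Pf$ and use $\eta_i^2y_i\le P_i^2$:

- outside $S$, $f_i^2\le\frac94(1-y_i)^2/y_i\le C\phi(y_i)$;
- on $S\setminus O$, $f_i^2\le\frac94y_i\le C\phi(y_i)$;
- on $O$, $f_i=0$.

Hence $\langle Pf,\hat KPf\rangle\le C\Phi$. Also $\langle g,\hat Kg\rangle=\Gamma+\lambda\|g\|^2\le CQ$. This proves (9).

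**Step 3: edges that avoid $S$.**

Write $W^*=W_S+W'$, where $W'$ keeps the entries whose two owners both lie outside $S$. We show that, for $\sigma$ below an absolute constant $\sigma_0$,
$$\Lambda(\eta,\sigma^2W^*)\ge\Lambda(\eta,\sigma^2W_S)-C\sigma^2Q.\tag{10}$$

Keep $S$, $\xi$ and $Q$ fixed. For $\tau\in[0,1]$, let $z,h,r$ now refer to the solution of (2) for $W_\tau=\sigma^2(W_S+\tau W')$. Let $z^0,z^1\in\mathbb C^{V'}$ be the core and auxiliary parts of $z$, set to zero on $S$. Define
$$e_a=\frac{|\eta_a|}{1+|\eta_ah_a|},\qquad\mathcal E=\sum_{a\text{ owned outside }S}\pi_ae_a^2|h_a|^2,\qquad\mathcal Z=\sum_{k=0,1}\langle z^k,\hat Kz^k\rangle.$$

By Lemma 7(c), $|z_a-\frac32\eta_a|\le C|\eta_a|\,e_a|h_a|$. The last two bounds in (9) then give
$$\mathcal Z\le CQ+C\mathcal E.\tag{11}$$

For a bound in the other direction, let $z_S$ be $z$ restricted to the types owned by $S$. For $a$ owned outside $S$,
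$$h_a=\mathrm i\delta+(W_\tau z_S)_a+\sigma^2\tau(W'z)_a.$$
Since $s\ge1$, we have $e_a^2\le\min\{\eta_a^2,r_a\}$. We bound the contributions of the three terms to $\mathcal E$.

- The first contributes at most $10\,\delta^2\max_i\eta_i^2\le10Q$.
- By (3) and $|z_a|^2\le r_a$, the second contributes at most $\|r^{1/2}W_\tau z_S\|^2\le\|r^{-1/2}z_S\|^2\le10\,\pi(S)$.
- The third contributes at most $C\sigma^4\sum_k\|\operatorname{diag}(\xi)Kz^k\|^2$. By (9), each summand is at most $4\langle z^k,K\hat K^{-1}Kz^k\rangle$. This is at most $4\langle z^k,\hat Kz^k\rangle$, because $K$ and $\hat K$ commute and $-\hat K\preceq K\preceq\hat K$.

Thus $\mathcal E\le CQ+C\sigma^4\mathcal Z$. With (11), this gives $\mathcal Z\le CQ$ once $\sigma\le\sigma_0$. Finally,
$$|\langle z,W'z\rangle|=|\langle z^0,Kz^0\rangle+18\theta\langle z^0,Kz^1\rangle|\le C\mathcal Z\le CQ,$$
and (10) follows from (5).

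**Step 4: edges that touch $S$.**

Let $\nu$ be the law of $\sigma$ for which $x=\sigma^{-2}$ has the arcsine distribution on $[\sigma_0^{-2},\sigma_1^{-2}]$. For the arcsine distribution on $[a,b]\subset(0,\infty)$ and any complex $c$, the classical formulas are
$$\mathbb E\log|x-c|\ge\log\frac{b-a}4,\qquad\mathbb E\log x=2\log\frac{\sqrt a+\sqrt b}2,\qquad\mathbb E\frac1x=\frac1{\sqrt{ab}}.$$
Therefore
$$\int\sigma^2\,d\nu=\sigma_0\sigma_1,\qquad\int\log|1-c\sigma^2|\,d\nu\ge\log\frac{\sigma_0-\sigma_1}{\sigma_0+\sigma_1}\ge-C\sigma_1.\tag{12}$$

Let $H_S$ be the Hessian of the random game with profile $W_S$. The players of $S$ own $d_S=(10\pi(S)+o(1))N$ coordinates, so $H_S$ has rank at most $2d_S$. The polynomial $\det(I+\sigma DH_S)$ is even in $\sigma$, by transposition. It is thus a product of at most $d_S$ factors of the form $1-c\sigma^2$.

For the profile $\sigma^2W_S$, the bracketed quantity in (1) is at least $\det(I+\sigma DH_S)^2$. By (12), (9) and bounded convergence,
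$$\int\Lambda(\eta,\sigma^2W_S)\,d\nu\ge-C\sigma_1\pi(S)\ge-C\sigma_1Q.$$
Integrating (10) and using (12) once more gives
$$\int\Lambda(\eta,\sigma^2W^*)\,d\nu\ge-C\sigma_1Q.$$
The lemma now follows from Step 1. ∎
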